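# Sharp Regret and Sample Complexity for Incentivized Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a platform learns by recommending actions to its users. Each recommendation must be Bayesian incentive compatible (BIC), meaning that its recipient wants to follow it. Sellke and Slivkins (2023) studied the price of this constraint for independent arms, and left correlated priors and linear bandits open. We determine the leading term of both the optimal regret and the optimal sample complexity in linear bandits with Gaussian noise. The results hold for every compact action set and a class of priors containing all log-concave densities, provided that exploration is possible at all. We first show that the optimal Bayesian regret is $(C+o(1))\sqrt T$, where $C$ is the expected value of an explicit design problem. The only effect of incentives on $C$ is to remove the actions that are never optimal. On the unit ball in $\mathbb R^d$, the optimal regret is $(d-1+o(1))\sqrt T$ with or without incentives. We then show that collecting $\lambda$ units of information in every direction takes $(1+o(1))\lambda/\Gamma$ rounds, where $\Gamma$ is the value of a one-round persuasion problem.

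## 1 Introduction

A recommendation platform learns about products, routes or treatments from the people who try them. The platform benefits from experiments, but an individual user has no reason to choose an option that looks inferior. *Incentivized exploration* asks how much the platform can learn when its only advantage is that it has seen the past outcomes and the user has not. The problem was introduced by Kremer et al. (2014) and Che and Hörner (2018), and developed for stochastic bandits by Mansour et al. (2020). It is a sequential form of Bayesian persuasion (Kamenica and Gentzkow, 2011).

We consider linear rewards, which include multi-armed bandits with correlated priors as a special case. Sellke and Slivkins (2023) posed the problem of characterizing the price of incentives in terms of Bayesian regret and sample complexity. For independent priors, they showed that Thompson sampling is BIC after a warm start, and determined the length of the warm start up to a polynomial. They listed correlated priors and linear bandits as open directions. Hu et al. (2022) treated combinatorial semi-bandits with independent atoms.

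For linear bandits, Sellke (2023) proved that Thompson sampling is BIC after a warm start when the actions are well-separated unit vectors and the prior is uniform on a convex body. He also showed that the warm start can take exponentially many rounds. Schiffer and Sellke (2025) gave a polynomial warm start on the unit ball. Combining these results gives regret of order $d\sqrt{T\log T}$ after the warm start, but the resulting algorithm is only approximately BIC. These works do not determine whether exact incentive compatibility increases the leading term of the regret, or the rate at which a BIC algorithm can gather information.

We answer both questions.

- **Regret.** Theorem 2 identifies the limit of the optimal regret divided by $\sqrt T$, with and without incentives. The two limits agree whenever every action is optimal for some parameter in the interior of the prior's support. Otherwise their ratio can be arbitrarily large. To our knowledge, the sharp constant is new even without incentives.
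- **Sample complexity.** Theorem 3 identifies the asymptotic number of rounds per unit of information. For correlated arms, Corollary 4.1 expresses it as a finite-dimensional optimization problem.

Both theorems are asymptotic statements about a fixed instance. We do not bound the lower-order terms or the cost of computing the recommendations.

Without incentives, sharp constants are classical for finitely many actions (Lai, 1987; Graves and Lai, 1997; Lattimore and Szepesvári, 2017). On spheres and ellipsoids, the optimal regret is known up to constant factors and is attained by algorithms that separate exploration from exploitation (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025). Our design problem combines an exploration cost of the Graves–Lai type with the Hessian-weighted estimation error used in task-optimal design (Wagenmaker et al., 2021). Lower bounds that trade regret against information also appear in Keskin and Zeevi (2014).

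**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\Pi_v$ for the orthogonal projection onto $v^\perp$. The order $\succeq$ is the positive semidefinite order, and $\|v\|_\Lambda^2=v^\top\Lambda v$. The vectors $Z,Z'$ are independent standard Gaussians, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

## 2 Incentivized exploration framework and preliminaries

The action set $\mathcal A\subset\mathbb R^d$ is compact, and the parameter $\theta$ is drawn from a known density $p$. In round $t$, the algorithm recommends $A_t\in\mathcal A$ and observes $\langle\theta,A_t\rangle$ plus independent $\mathcal N(0,1)$ noise. It may randomize and may know the horizon. Let $V_n=\sum_{t\le n}A_tA_t^\top$, and define
$$
h(x)=\max_{a\in\mathcal A}\langle x,a\rangle,\qquad \Delta(x,a)=h(x)-\langle x,a\rangle,\qquad \mathrm{BR}(x)=\{a\in\mathcal A:\Delta(x,a)=0\}.
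$$
We fix a measurable best response $w(x)\in\mathrm{BR}(x)$.

**Definition 2.1.** An algorithm is *BIC* if $A_t\in\mathrm{BR}(\mathbb E[\theta\mid A_t])$ almost surely for every $t$.

**Definition 2.2.** Let $R(T)$ be the infimum of $\mathbb E\sum_{t\le T}\Delta(\theta,A_t)$ over all algorithms, and let $R_{\rm BIC}(T)$ be the infimum over BIC algorithms. Let $N(\lambda)$ be the least $n$ for which some BIC algorithm has $V_n\succeq\lambda I$ almost surely.

The condition defining $N(\lambda)$ is the *spectral exploration* of Sellke (2023). When $\mathcal A=\{e_1,\dots,e_d\}$, it asks for $\lambda$ samples of every arm.

**Assumption 2.1.** The density $p$ is positive and continuous on an open convex set $\Omega$, vanishes outside $\Omega$, and satisfies $p(y)\le C(1+|y|)^{-d-2}$ for some $C$.

**Assumption 2.2.** Some BIC algorithm has $\mathbb P(V_n\succ0)>0$ for some $n$.

Every log-concave density has a version that satisfies Assumption 2.1. Assumption 2.2 is necessary for $N(\lambda)$ to be finite, and the probability in it may be arbitrarily small.

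**Remark 2.1.** Under Assumption 2.1, Assumption 2.2 holds whenever the origin lies in $\Omega$ and in the interior of $\operatorname{conv}\mathcal A$. Appendix A gives the proof.

Posterior means lie in $\Omega$. A BIC algorithm therefore almost surely plays only actions in
$$
\mathcal A_\Omega=\bigcup_{x\in\Omega}\mathrm{BR}(x),
$$
and Assumption 2.2 implies that this set spans $\mathbb R^d$.

**Curvature of the support function.** Call $x$ *regular* if $\mathrm{BR}(x)$ is a singleton, or equivalently if $h$ is differentiable at $x$. By compactness, best responses to points near a regular $x$ are close to $w(x)$. We need no smoothness assumption on $\mathcal A$, because Alexandrov's theorem applies to the convex function $h$.

**Theorem 1** (Alexandrov; see Villani, 2009, Theorem 14.25). *Almost every $x$ is regular and admits a matrix $H(x)\succeq0$ such that, as $z\to0$,*
$$
h(x+z)=h(x)+\langle w(x),z\rangle+\tfrac12z^\top H(x)z+o(|z|^2),\qquad \sup_{a\in \mathrm{BR}(x+z)}|a-w(x)-H(x)z|=o(|z|).
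$$
*The distributional Hessian $D^2h$ is a positive semidefinite matrix-valued Radon measure, and $H$ is the density of its absolutely continuous part.*

We call a nonzero point with these expansions an *Alexandrov point*.

## 3 Optimal regret for general action sets

A *design* on $\mathcal B\subseteq\mathcal A$ is a finitely supported nonnegative measure $\nu$ on $\mathcal B$ with $V(\nu):=\int aa^\top\nu(da)\succ0$. Its total mass is unrestricted. Write $\Delta(x,\nu)=\int\Delta(x,a)\,\nu(da)$, and at an Alexandrov point define
$$
c_{\mathcal B}(x)=\inf_{\nu\text{ a design on }\mathcal B}\Big\{\Delta(x,\nu)+\tfrac12\operatorname{tr}\big(H(x)V(\nu)^{-1}\big)\Big\}.\tag{1}
$$

**Theorem 2.** *Under Assumptions 2.1 and 2.2,*
$$
\lim_{T\to\infty}\frac{R(T)}{\sqrt T}=\mathbb E\,c_{\mathcal A}(\theta),\qquad \lim_{T\to\infty}\frac{R_{\rm BIC}(T)}{\sqrt T}=\mathbb E\,c_{\mathcal A_\Omega}(\theta).
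$$
*Both limits are at most $\mathbb E\operatorname{rank}H(\theta)\le d-1$.*

The two terms in (1) are costs measured in units of $\sqrt T$. The first is the regret of playing each action $a$ about $\sqrt T\,\nu(\{a\})$ times. The second is the regret of acting on the resulting least squares estimate for the rest of the horizon. The difficulty of persuading a user to take an action does not appear in (1). It matters only whether the action can be recommended at all.

**Example 3.1.** Let $d\ge2$ and $\mathcal A=\mathbb B(b,1)$. Then for almost every $x$,
$$
c_{\mathcal A}(x)=d-2+|\cos\angle(x,w(x))|.
$$
When $b=0$ this equals $d-1$. Hence both optimal regrets are $(d-1+o(1))\sqrt T$ for every prior satisfying the assumptions. A linear change of variables gives the same result for centered ellipsoids.

**Example 3.2.** Let $d=2$ and $b=(0,\beta)$ with $\beta>0$. Let the prior be uniform on the disc of radius $\rho$ around $e_1$. As $\rho\to0$, the price of incentives $\lim_T R_{\rm BIC}(T)/R(T)$ tends to $\sqrt{1+\beta^2}$.

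The upper bound in Theorem 2 hides exploration among exploitation, as in Mansour et al. (2020). The new point is that hiding can be made asymptotically free. To explore $w(x)$, we pool each exploring user with about $1/r$ users whose estimated parameter lies within $r$ of $x$. The pool has posterior mean within $O(r)$ of $x$, and we recommend an exact best response to that mean. If $x$ is regular, this action is close to $w(x)$ and each added user loses only $o(r)$. The total added cost therefore vanishes as $r\to0$.

The lower bound rests on two lemmas. The first is a dual form of (1). For $\Lambda,H\succeq0$, let
$$
\varphi_H(\Lambda)=\inf_{V\succ0}\Big\{\operatorname{tr}(\Lambda V)+\tfrac12\operatorname{tr}(HV^{-1})\Big\}=\sqrt2\,\operatorname{tr}\big[(H^{1/2}\Lambda H^{1/2})^{1/2}\big].\tag{2}
$$
The identity is standard for positive definite matrices (Bhatia et al., 2019). It extends to singular ones by adding $\varepsilon I$ and letting $\varepsilon\downarrow0$.

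**Lemma 1.** *Let $\mathcal A_\Omega\subseteq\mathcal B\subseteq\mathcal A$, let $x\in\Omega$ be an Alexandrov point, and write $w=w(x)$ and $H=H(x)$. Call $\Lambda\succeq0$ feasible if $a^\top\Lambda a\le\Delta(x,a)$ for all $a\in\mathcal B$. Then*
$$
c_{\mathcal B}(x)=\max_{\Lambda\text{ feasible}}\varphi_H(\Lambda)\le\operatorname{rank}H\le d-1.
$$
*Every feasible $\Lambda$ satisfies $\Lambda w=0$ and $H\Lambda H\preceq H/2$.*

The second lemma moves a feasible matrix to all nearby points, including those where $h$ is not differentiable. This is needed because an adaptive algorithm might steer its posterior mean towards exceptional points.

**Lemma 2.** *In the setting of Lemma 1, suppose that $w\ne0$ and $\Lambda$ is feasible. Let $P_z=I-Hzw^\top/|w|^2$ and $\Lambda_z=P_z^\top\Lambda P_z$. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that*
$$
(1-\varepsilon)\,a^\top\Lambda_za\le\Delta(x+z,a)+\varepsilon|z|^2\qquad\text{for all }a\in\mathcal B,\ |z|\le\delta.
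$$

Theorem 2 has the following consequence when the origin is interior to both the action set and the prior's support.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds, and that the origin lies in $\Omega$ and in the interior of $\operatorname{conv}\mathcal A$. Then $R_{\rm BIC}(T)=R(T)+o(\sqrt T)$. If also $\mathbb P(H(\theta)\neq0)>0$, then $R_{\rm BIC}(T)/R(T)\to1$.*

The last condition holds when $d\ge2$ and $\mathcal A$ is a full-dimensional sublevel set of a smooth, strongly convex function. For such sets, Liu and Grigas (2021, Lemma 2) show that $|w(x)-w(y)|$ is at least a constant multiple of the distance between $x/|x|$ and $y/|y|$. This forces $\operatorname{rank}H=d-1$.

For finite action sets, $H=0$ almost everywhere, so Theorem 2 says only that both regrets are $o(\sqrt T)$. A direct argument compares them on their own scale.

**Proposition 1.** *Under Assumptions 2.1 and 2.2, suppose that $\mathcal A$ is finite and that each action is the unique best response to some point of $\Omega$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $R_{\rm BIC}(T)\le(1+\varepsilon)R(T)+C_\varepsilon$ for all $T$.*

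## 4 Optimal sample complexity for general action sets

Pooling costs little regret, but it uses many rounds. The difficulty of persuasion therefore does enter the leading term of $N(\lambda)$.

A *persuasive scheme* is a probability kernel $\pi(da\mid\theta)$ such that $A\sim\pi(\cdot\mid\theta)$ satisfies $A\in\mathrm{BR}(\mathbb E[\theta\mid A])$ almost surely. It describes one recommendation by a platform that already knows $\theta$. Define
$$
\Gamma=\sup_{\pi\text{ persuasive}}\ \operatorname*{ess\,inf}_{y\in\Omega}\ \lambda_{\min}\Big(\int aa^\top\pi(da\mid y)\Big).
$$

**Theorem 3.** *Under Assumptions 2.1 and 2.2, we have $\Gamma>0$ and $N(\lambda)\ge\lambda/\Gamma$ for every $\lambda>0$. Moreover,*
$$
\lim_{\lambda\to\infty}\frac{N(\lambda)}{\lambda}=\frac1\Gamma .
$$

The essential infimum appears because exploration must succeed almost surely. The main obstacle to attaining $\Gamma$ is that good schemes often leave the user indifferent between actions. Running such a scheme on an estimate of $\theta$ can violate incentive compatibility, however accurate the estimate is. Nor can we drop the troublesome recommendations, since some parameter values may rely on them for all their information. We instead move most posterior means to nearby regular points. The remaining recommendations are absorbed by a finite family of pools fixed beforehand.

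**Corollary 4.1.** *Let $\mathcal A=\{e_1,\dots,e_d\}$ with $d\geq2$. Under Assumptions 2.1 and 2.2,*
$$
\lim_{\lambda\to\infty}\frac{N(\lambda)}\lambda=d+\max_{q}\frac{\sum_{i\ne j}q_{ij}\,\mathbb E[\theta_j-\theta_i]}{\mathbb E\max_i\sum_{j\ne i}q_{ij}(\theta_i-\theta_j)},
$$
*where $q$ ranges over nonzero arrays $(q_{ij})_{i\ne j}$ with nonnegative entries.*

Without incentives the limit is $d$, so the second term is exactly their price. For two arms with $\mathbb E\theta_1\ge\mathbb E\theta_2$, the limit reduces to $\mathbb E|\theta_1-\theta_2|\big/\mathbb E(\theta_2-\theta_1)_+$.

## 5 Conclusions and future directions

Incentives affect the two performance measures differently. The coefficient of $\sqrt T$ in the regret depends on them only through the set of actions that can be recommended. The rate of information collection is that of a platform which already knows the parameter but must still persuade its users.

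Several questions remain. The lower-order terms include an initial phase that can be exponentially long (Sellke, 2023), and we do not determine its regret. When both limits in Theorem 2 vanish and Proposition 1 does not apply, the ratio of the two regrets is open. It would also be useful to treat other noise distributions and priors with nonconvex support.

## Appendix A. Signals and initial exploration

Assumptions 2.1 and 2.2 are in force throughout the appendices, except where we verify the latter. By rescaling actions and parameters reciprocally, we assume in the general proofs that $\mathcal A\subseteq\mathbb B(0,1)$. Then $\Delta(\theta,a)\le2|\theta|$, and for $b\in\mathrm{BR}(x)$,
$$
\Delta(\theta,b)\le\langle\theta-x,\,w(\theta)-b\rangle\le2|\theta-x|.\tag{3}
$$
We use four elementary facts.

**(F1)** Let $S$ be a signal computed from the history and private randomness. Recommending a best response to $\mathbb E[\theta\mid S]$, chosen as a function of $S$, is BIC because each set $\{x:a\in\mathrm{BR}(x)\}$ is convex. Repeating the recommendation of a fixed earlier BIC round is also BIC. We call this a *replay*.

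**(F2)** For a fixed algorithm, the laws of a finite history under different parameters are mutually absolutely continuous, since Gaussian densities are positive.

**(F3)** Suppose that the actions of a block of rounds and a matrix $V\succ0$ are chosen before the block starts, and that $\sum A_tA_t^\top\succeq V$ over the block. Adding independent Gaussian noise to the block's least squares estimate gives $\theta+V^{-1/2}Z$. Here $Z$ is independent of $\theta$ and of everything determined before the block.

**(F4)** For bounded Borel $f$, we have $\mathbb E[(1+|\theta|)\,|f(\theta+\sigma Z)-f(\theta)|]\to0$ as $\sigma\to0$. Indeed, translation is continuous in $L^1_{\rm loc}$, and $(1+|y|)p(y)$ is bounded and integrable.

For $f\ge0$ with $\mathbb Ef(\theta)>0$, let $m(f)=\mathbb E[\theta f(\theta)]/\mathbb Ef(\theta)$. When $\mathbb B(x,r)\subset\Omega$, define
$$
g_{x,r}(y)=\frac{\mathbf 1\{y\in\mathbb B(x,r)\}}{\operatorname{vol}(\mathbb B(x,r))\,p(y)},
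$$
with value zero outside the ball. This function is bounded, $\mathbb Eg_{x,r}(\theta)=1$, and $m(g_{x,r})=x$. Finally, let $\mathcal A_0=\{w(x):x\in\Omega\text{ regular}\}$.

**Lemma 3.** *Let $x\in\Omega$, $a\in\mathrm{BR}(x)$ and $\delta>0$. There are finitely many regular points $x_l\in\Omega\cap\mathbb B(x,\delta)$ and probability weights $\alpha_l$ such that*
$$
\Big|\sum_l\alpha_lw(x_l)-a\Big|\le\delta,\qquad\sum_l\alpha_lw(x_l)w(x_l)^\top\succeq aa^\top-2\delta I.
$$
*Consequently, $\mathcal A_0$ spans $\mathbb R^d$ and $c_{\mathcal A_0}=c_{\mathcal A_\Omega}$.*

*Proof.* The subdifferential of a finite convex function at $x$ is the closed convex hull of the limits of its gradients at points tending to $x$ (Rockafellar, 1970, Theorem 25.6). This gives the first inequality, and Jensen's inequality then gives the second.

The first inequality places $\mathcal A_\Omega$ in the span of $\mathcal A_0$. Replacing every atom of a design by such a mixture and letting $\delta\to0$ gives $c_{\mathcal A_0}\le c_{\mathcal A_\Omega}$. The reverse inequality follows from inclusion. ∎

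The next proof uses geometric growth of the exploration probability, an idea of Sellke and Slivkins (2023).

**Lemma 4.** *We have $N(1)<\infty$. For each $\sigma\in(0,1]$, a BIC algorithm can produce $Y=\theta+\sigma Z$, with $Z$ independent of $\theta$, in $O(\sigma^{-2})$ rounds.*

*Proof.* Choose regular $x_1,\dots,x_d\in\Omega$ with linearly independent best responses. There are $r,v>0$ such that $\mathbb B(x_i,3r)\subset\Omega$, and such that $\sum_ib_ib_i^\top\succeq vI$ whenever each $b_i$ is a best response to a point of $\mathbb B(x_i,3r)$.

Run the algorithm of Assumption 2.2, and choose $v'>0$ so that $E=\{V_n\succeq v'I\}$ has positive probability. By (F2), it has positive probability under every parameter. Replays and (F3) provide $Y=\theta+\sigma Z$ on $E$. By (F4), for small $\sigma$ each event $F_i=E\cap\{Y\in\mathbb B(x_i,r)\}$ has positive probability and satisfies $|\mathbb E[\theta\mid F_i]-x_i|<2r$.

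Draw an independent $U$ uniformly from $[0,1]$. In the $i$-th of $d$ further rounds, use the indicator of $F_i\cup\{U\le q\}$ as the signal. For small $q>0$, the posterior mean on this event is within $3r$ of $x_i$. Thus the accumulated design matrix is at least $vI$ on $\{U\le q\}$.

Now repeat the construction with $E=\{U\le q\}$, using the events $F_i\cup\{q<U\le(1+\eta)q\}$. Since $U$ is independent of $\theta$, one choice of $\sigma$ and $\eta>0$ works for every $q$. Each repetition replaces $q$ by $\min\{1,(1+\eta)q\}$, so finitely many repetitions reach $q=1$. Replays and (F3) give both claims. ∎

**Lemma 5.** *Let $f_1,\dots,f_k\ge0$ be Borel functions with $\mathbb Ef_i(\theta)>0$ and $\sum_if_i\le M$. Given $Y=\theta+\sigma Z$, for every $n$ there is a block of $n$ BIC rounds, with actions chosen in advance, such that:*

1. *In each round, given $(\theta,Y)$, signal $i$ has probability $f_i(Y)/M$. It is sent at least $nf_i(Y)/M-1$ times in the block.*
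2. *Signal $i$ leads to the action $b_i=w(m_i)$, where $m_i$ is deterministic and tends to $m(f_i)$ as $\sigma\to0$.*
3. *In all remaining rounds, the action is $w(\mathbb E[\theta\mid Y])$.*

*Proof.* Place disjoint intervals of lengths $f_i(Y)/M$ in $[0,1)$, and draw an independent uniform $U$. In round $t$, send signal $i$ if $U+t/n$ modulo $1$ lies in the $i$-th interval. If it lies in none of them, send $Y$ itself. The posterior mean given signal $i$ is $m_i=\mathbb E[\theta f_i(Y)]/\mathbb Ef_i(Y)$. The claims follow from (F1) and (F4). ∎

*Proof of Remark 2.1.* We use an event with zero projected mean, as in Schiffer and Sellke (2025). Suppose that a BIC algorithm plays fixed, linearly independent actions $a_1,\dots,a_k$ on an event $E$ of positive probability, where $k<d$. Let $L$ be their span.

On $E$, replays estimate the projection of $\theta$ onto $L$ to any accuracy. The projection of $\Omega$ contains a simplex with the origin in its interior relative to $L$. By (F2) and (F4), there are disjoint observable subevents of $E$, of positive probability, whose projected posterior means are arbitrarily close to the vertices. Retaining each subevent with a suitable probability gives an event $F\subseteq E$ with $x=\mathbb E[\theta\mid F]\perp L$. When $k=0$, take $F$ to be the sure event.

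If $x=0$, every action is a best response. Otherwise $h(x)>0$, so no best response lies in $L$. In either case we can recommend an action outside $L$ on $F$. Induction on $k$ completes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1 Duality and stability

*Proof of Lemma 1.* For symmetric $V$, let $G(V)$ be the infimum of $\Delta(x,\nu)$ over finitely supported nonnegative measures on $\mathcal B$ with $V(\nu)\succeq V$. Since $\mathcal B$ spans, $G$ is finite and sublinear. It is therefore the support function of the nonempty compact convex set
$$
\mathcal D=\{\Lambda:\operatorname{tr}(\Lambda V)\le G(V)\text{ for all symmetric }V\}.
$$
Testing with $V=-vv^\top$ and $V=aa^\top$ shows that members of $\mathcal D$ are feasible. Conversely, a feasible $\Lambda$ satisfies $\operatorname{tr}(\Lambda V)\le\operatorname{tr}(\Lambda V(\nu))\le\Delta(x,\nu)$ whenever $V(\nu)\succeq V$, so it lies in $\mathcal D$. The minimax theorem now gives
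$$
c_{\mathcal B}(x)=\inf_{V\succ0}\max_{\Lambda\in\mathcal D}\Big\{\operatorname{tr}(\Lambda V)+\tfrac12\operatorname{tr}(HV^{-1})\Big\}=\max_{\Lambda\in\mathcal D}\varphi_H(\Lambda).
$$

Feasibility at $a=w$ gives $\Lambda w=0$. For small $t$, the action $a=w(x+tz)$ belongs to $\mathcal B$, and Theorem 1 gives
$$
a^\top\Lambda a=t^2z^\top H\Lambda Hz+o(t^2),\qquad\Delta(x,a)=\tfrac12t^2z^\top Hz+o(t^2).
$$
Hence $H\Lambda H\preceq H/2$. All eigenvalues of $H^{1/2}\Lambda H^{1/2}$ are then at most $1/2$, so $\varphi_H(\Lambda)\le\operatorname{rank}H$. Finally, $Hx=0$ because $w(tx)=w(x)$ for $t>0$. ∎

*Proof of Lemma 2.* Let $e(z)=h(x+z)-h(x)-\langle w,z\rangle$. Theorem 1 and the Lipschitz property of $h$ give $0\le e(z)\le C_0|z|^2$ for all $z$ and some $C_0>0$. With $v=a-w$,
$$
0\le\Delta(x+z,a)=\Delta(x,a)-\langle z,v\rangle+e(z).\tag{4}
$$
Taking $z=v/(2C_0)$ yields
$$
|a-w|^2\le4C_0\,\Delta(x,a)\qquad\text{for all }a\in\mathcal A.\tag{5}
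$$
Since $\Lambda w=0$, we have $a^\top\Lambda_za=\|v-\beta Hz\|_\Lambda^2$, where $\beta=1+\langle w,v\rangle/|w|^2$ is bounded.

Suppose that the lemma fails. Then there are nonzero $z_n\to0$ and $a_n\in\mathcal B$ with
$$
(1-\varepsilon)\|v_n-\beta_nHz_n\|_\Lambda^2>\Delta(x+z_n,a_n)+\varepsilon|z_n|^2.\tag{6}
$$
Pass to a subsequence on which $\Delta(x,a_n)/|z_n|^2\to\gamma\in[0,\infty]$.

If $\gamma=\infty$, feasibility bounds the left side of (6) by $(1-\varepsilon+o(1))\Delta(x,a_n)$. By (4) and (5), the right side is at least $(1-o(1))\Delta(x,a_n)$. This is a contradiction.

If $\gamma<\infty$, then by (5) we may also assume that $z_n/|z_n|\to\hat z$ and $v_n/|z_n|\to\hat v$. In particular $\beta_n\to1$. Applying (4) at $z=|z_n|y$ gives $\gamma\ge\langle y,\hat v\rangle-\frac12y^\top Hy$ for every $y$. Thus $\hat v=Hu$ for some $u$, and $\gamma\ge\frac12u^\top Hu$. By Lemma 1,
$$
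\|\hat v-H\hat z\|_\Lambda^2\le\tfrac12(u-\hat z)^\top H(u-\hat z)\le\gamma-\langle\hat z,\hat v\rangle+\tfrac12\hat z^\top H\hat z=\lim_n\frac{\Delta(x+z_n,a_n)}{|z_n|^2}.
$$
This also contradicts (6). ∎

### B.2 The lower bound

**Lemma 6.** *Let $\mathcal B$ be $\mathcal A$ or $\mathcal A_\Omega$. For each $T$, fix an algorithm that almost surely plays in $\mathcal B$, and let $r_T(y)$ be its expected regret when the parameter is $y$. Then*
$$
\liminf_{T\to\infty}\mathbb E\,r_T(\theta)/\sqrt T\ge\mathbb E\,c_{\mathcal B}(\theta).
$$

*Proof.* By (F2), the algorithms play in $\mathcal B$ almost surely under every parameter.

*Step 1: a local Gaussian prior.* Fix $\ell>0$ and an Alexandrov point $x\in\Omega$ with $w(x)\ne0$. Let $H=H(x)$, and let $\Lambda$ attain the maximum in Lemma 1. Run the algorithm with parameter $\vartheta\sim\mathcal N(x,\ell^2T^{-1/2}I)$.

The action probabilities given the history do not depend on the parameter. The posterior after round $T$ is therefore Gaussian. Write its mean as $x+z$ and its covariance as $T^{-1/2}W^{-1}$, where
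$$
W=T^{-1/2}V_T+\ell^{-2}I.
$$
Conditioning the regret of every round on the *final* history gives
$$
\mathbb E\,r_T(\vartheta)=\mathbb E\sum_{t\le T}\Delta(x+z,A_t)+T\,\mathbb E[h(\vartheta)-h(x+z)].
$$
By Jensen's inequality, both $T^{1/4}(\vartheta-x)$ and $T^{1/4}z$ have bounded fourth moments. The remainder in the second-order expansion of $h$ at $x$ is $o(|\cdot|^2)$ locally and $O(|\cdot|^2)$ globally. Its expectation at either point is thus $o(T^{-1/2})$, and
$$
\frac{\mathbb E\,r_T(\vartheta)}{\sqrt T}=\mathbb E\Big[\frac1{\sqrt T}\sum_{t\le T}\Delta(x+z,A_t)+\tfrac12\operatorname{tr}(HW^{-1})\Big]+o(1).
$$
The expression in brackets is nonnegative. When $|z|\le\delta$, Lemma 2 and (2) bound it below by
$$
(1-\varepsilon)\varphi_H(\Lambda_z)-\ell^{-2}\operatorname{tr}\Lambda_z-\varepsilon\sqrt T\,|z|^2.
$$
We have $z\to0$ in probability and $\sqrt T\,\mathbb E|z|^2\le d\ell^2$. Let $T\to\infty$ and then $\varepsilon\to0$ to obtain
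$$
\liminf_T\frac{\mathbb E\,r_T(x+\ell T^{-1/4}Z)}{\sqrt T}\ge c_{\mathcal B}(x)-\ell^{-2}\operatorname{tr}\Lambda\ge c_{\mathcal B}(x)-C'\ell^{-2}|x|.\tag{7}
$$
The last step uses $\operatorname{tr}\Lambda\le\Delta(x,\nu)$ for one fixed design $\nu$ on $\mathcal B$ with $V(\nu)\succeq I$.

Points with $w(x)=0$ belong to the convex set of minimizers of $h$. Almost all of them are interior to that set, where $H=0$ and $c_{\mathcal B}=0$. So the final bound in (7) holds for almost every $x\in\Omega$.

*Step 2: averaging.* Fix a compact $K\subset\Omega$ and $\eta>0$. For some $r>0$, we have $p(y)\ge(1-\eta)p(x)$ whenever $x\in K$ and $|y-x|\le r$. Since $0\le r_T(y)\le2T|y|$ and $\mathbb P(\ell T^{-1/4}|Z|>r)$ decays faster than any power of $T$,
$$
\mathbb E\,r_T(\theta)\ge(1-\eta)\int_Kp(x)\,\mathbb E\,r_T(x+\ell T^{-1/4}Z)\,dx-o(1).
$$
Apply Fatou's lemma and (7). Then let $\ell\to\infty$, $\eta\to0$ and $K\uparrow\Omega$. ∎

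### B.3 Choosing the exploration design

Averaging over a density turns jumps of the best response into a quadratic cost. For polyhedra, Liu and Grigas (2021) obtain such a cost by integrating the jumps along lines, and Ziliaskopoulos et al. (2026) describe it by a matrix-valued measure. We need a version for arbitrary compact sets.

**Lemma 7.** *There is $C_1>0$ such that $\mathbb E\,\Delta(\theta,w(\theta+tV^{-1/2}Z))\le C_1t^2$ whenever $V\succeq I$ and $0<t\le1$. For every $V\succ0$ and compact $K\subset\Omega$,*
$$
\limsup_{t\downarrow0}t^{-2}\,\mathbb E\big[\Delta(\theta,w(\theta+tV^{-1/2}Z));\,\theta\in K\big]\le\tfrac12\int_Kp(y)\operatorname{tr}\big(V^{-1}D^2h(dy)\big).
$$

*Proof.* Fix $z$. For almost every $y$, we have $\Delta(y,w(y+z))=h(y)-h(y+z)+\langle z,\nabla h(y+z)\rangle$. It follows that, for every Borel $\psi\ge0$,
$$
\int\psi(y)\,\Delta(y,w(y+z))\,dy=\int_0^1s\int\psi(y-sz)\;z^\top D^2h(dy)\,z\;ds.\tag{8}
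$$
For continuous, compactly supported $\psi$, this is Taylor's formula applied to mollifications of $h$, followed by a limit. Both sides define Radon measures, so the identity extends to all Borel $\psi\geq0$.

Since $h$ is Lipschitz, $\operatorname{tr}D^2h(\mathbb B(0,r))=O(r^{d-1})$ for $r\ge1$. Thus $(1+|y|)^{-d-2}$ is integrable against $\operatorname{tr}D^2h$. Moreover,
$$
p(y-u)\le C(1+|u|)^{d+2}(1+|y|)^{-d-2}.
$$
Set $z=tV^{-1/2}Z$ in (8) and take expectations. The choice $\psi=p$ gives the first claim. For the second, take the upper semicontinuous function $\psi=p\mathbf 1_K$ and apply the reverse Fatou lemma with the same domination. ∎

The singular part of $D^2h$ appears in Lemma 7 but not in (1). The next lemma removes it by exploring heavily on a set of small prior probability.

**Lemma 8.** *Let $\mathcal B$ be $\mathcal A$ or $\mathcal A_0$, and let $\varepsilon\in(0,1/2)$. There is a Borel map $y\mapsto\nu^y$ into a finite set of designs on $\mathcal B$ with the following property. If*
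$$
Y=\theta+T^{-1/8}Z,\qquad Y'=\theta+\big((1-\varepsilon)\sqrt T\,V(\nu^Y)\big)^{-1/2}Z',
$$
*then*
$$
\limsup_{T\to\infty}\Big\{\mathbb E\,\Delta(\theta,\nu^Y)+\sqrt T\,\mathbb E\,\Delta(\theta,w(Y'))\Big\}\le\frac{\mathbb E\,c_{\mathcal B}(\theta)+4\varepsilon}{1-\varepsilon}.
$$

*Proof.* Choose a design $\nu_0$ with $V(\nu_0)\succeq(C_1/\varepsilon)I$. The infimum in (1) can be restricted to a fixed countable family of designs. By inner regularity, there are therefore disjoint compact sets $K_1,\dots,K_J\subset\Omega$ and designs $\nu_1,\dots,\nu_J$ such that:

- $\nu_j$ is within $\varepsilon$ of optimal in (1) at every point of $K_j$;
- the singular part of $D^2h$ gives no mass to any $K_j$;
- $\mathbb E[\Delta(\theta,\nu_0);\,\theta\notin\bigcup_jK_j]\le\varepsilon$.

Let $K_j'$ be the closed $2\rho$-neighborhood of $K_j$. For small $\rho$, these sets are disjoint and lie in $\Omega$. By continuity of measures from above, we can also ensure that
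$$
\sum_{j=1}^J\int_{K_j'}p(y)\Big[\Delta(y,\nu_j)\,dy+\tfrac12\operatorname{tr}\big(V(\nu_j)^{-1}D^2h(dy)\big)\Big]\le\mathbb E\,c_{\mathcal B}(\theta)+2\varepsilon.\tag{9}
$$
Set $\nu^y=\nu_j$ if $y$ is within $\rho$ of $K_j$, and $\nu^y=\nu_0$ if there is no such $j$.

The event $|Y-\theta|>\rho$ is independent of $\theta$, and its probability decays faster than any power of $T$. It contributes $o(1)$. Outside this event, selecting an index $j\ge1$ implies $\theta\in K_j'$. By Lemma 7 with $t^{-2}=(1-\varepsilon)\sqrt T$, these indices contribute at most the left side of (9) divided by $1-\varepsilon$ in the limit.

Selecting index $0$ implies $\theta\notin\bigcup_jK_j$. Its exploration term is at most $\varepsilon$. By the first claim of Lemma 7, its estimation term is at most $\varepsilon/(1-\varepsilon)$ for large $T$. Adding the contributions proves the lemma. ∎

### B.4 Proofs of the main results

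*Proof of Theorem 2.* Lemma 6 gives both lower bounds, and Lemma 1 gives the bound by the rank.

Without incentives, apply Lemma 8 with $\mathcal B=\mathcal A$. Obtain $Y$ in $O(T^{1/4})$ rounds by playing a basis. Next play each action $a$ exactly $\lceil\sqrt T\,\nu^Y(\{a\})\rceil$ times, obtain $Y'$ by (F3), and play $w(Y')$ thereafter. Letting $\varepsilon\to0$ proves the first limit.

With incentives, apply Lemma 8 with $\mathcal B=\mathcal A_0$. Write the actions used by its designs as $a_i=w(x_i)$ for $i=1,\dots,k$, where each $x_i\in\Omega$ is regular. Let $L$ bound the total masses of the designs. For small $r>0$, define
$$
f_i(y)=\nu^y(\{a_i\})+r^{-1}g_{x_i,r}(y),\qquad M=\sup_y\sum_if_i(y).
$$
The algorithm has three phases, which are BIC by Lemma 4, Lemma 5 and (F1), respectively.

1. Obtain $Y=\theta+T^{-1/8}Z$.
2. Run the block of Lemma 5 with the functions $f_i$ for $n=\lceil M\sqrt T\rceil$ rounds.
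3. In all remaining rounds, recommend a best response to the posterior mean given the first two phases.

Phase 1 has regret $O(T^{1/4})$.

For Phase 2, let $C_2=1+L\max_i\mathbb E|\theta-x_i|$, which does not depend on $r$. Since $m(g_{x_i,r})=x_i$ and $\mathbb Ef_i(\theta)\ge1/r$, we have $|m(f_i)-x_i|<C_2r$. For large $T$, the posterior mean $m_i$ of signal $i$ satisfies the same bound. Define
$$
\omega(r)=\max_i\sup\big\{|b-a_i|:b\in\mathrm{BR}(x),\ |x-x_i|\le C_2r\big\}.
$$
Regularity gives $\omega(r)\to0$ as $r\to0$, and the recommended actions satisfy $|b_i-a_i|\le\omega(r)$.

For $\theta\in\mathbb B(x_i,r)$, inequality (3) with $x=m_i$ gives $\Delta(\theta,b_i)\le4C_2r\,\omega(r)$. By (F4),
$$
r^{-1}\,\mathbb E[g_{x_i,r}(Y)\Delta(\theta,b_i)]\le4C_2\,\omega(r)+o(1).
$$
For every $\theta$, we also have $\Delta(\theta,b_i)\le\Delta(\theta,a_i)+|\theta|\,\omega(r)$. The rounds that use $w(\mathbb E[\theta\mid Y])$ have total regret at most
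$$
n\,\mathbb E\,\Delta(\theta,w(Y))\le 2n\,\mathbb E|\theta-Y|=o(\sqrt T).
$$
The regret of Phase 2 is therefore at most
$$
\sqrt T\Big(\mathbb E\,\Delta(\theta,\nu^Y)+(L\,\mathbb E|\theta|+4kC_2)\,\omega(r)+o(1)\Big).
$$

By the count guarantee in Lemma 5, the design matrix of Phase 2 is at least
$$
\sqrt T\,V(\nu^Y)-\big(2L\,\omega(r)\sqrt T+k\big)I.
$$
There are finitely many designs, so this is at least $(1-\varepsilon)\sqrt T\,V(\nu^Y)$ for small $r$ and large $T$. By (F3), the algorithm could compute the estimate $Y'$ of Lemma 8. A best response to the posterior mean does at least as well as $w(Y')$, so Phase 3 has regret at most $T\,\mathbb E\,\Delta(\theta,w(Y'))$.

Add the three phases and apply Lemma 8. Let $T\to\infty$, then $r\to0$, and then $\varepsilon\to0$. Since $c_{\mathcal A_0}=c_{\mathcal A_\Omega}$, the second limit follows. ∎

*Proof of Corollary 3.1.* Remark 2.1 gives Assumption 2.2. Since $\mathrm{BR}(0)=\mathcal A$, the two limits in Theorem 2 agree.

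It remains to show that $c_{\mathcal A}(x)>0$ when $H(x)\ne0$. By (5), the matrix $\Lambda=\Pi_w/(4C_0)$ is feasible. The range of $H$ is orthogonal to $x$, whereas $\langle x,w\rangle=h(x)>0$. Hence $\Pi_wH\ne0$, which gives $\varphi_H(\Lambda)>0$. ∎

The next proof uses the principle that small regret implies incentive compatibility when there is a margin. Related arguments appear in Sellke and Slivkins (2023) and Ramalingam et al. (2026).

*Proof of Proposition 1.* We may assume that there are at least two actions. The hypothesis gives
$$
\kappa=\min_{a\ne b}\mathbb E[\langle\theta,a-b\rangle;\,w(\theta)=a]>0.
$$
The gap $\gamma(\theta)=\min_{a\ne w(\theta)}\Delta(\theta,a)$ is almost surely positive. For any recommendation $A$, any $a\ne b$ and any $s>0$,
$$
\mathbb E[\langle\theta,a-b\rangle;A=a]\ge\kappa-2\,\mathbb E[|\theta|;A\ne w(\theta)]\ge\kappa-2\,\mathbb E[|\theta|;\gamma(\theta)<s|\theta|]-\frac2s\,\mathbb E\,\Delta(\theta,A).
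$$
Choosing $s$ small shows that, for some $r_0>0$, every recommendation with expected regret at most $r_0$ is BIC.

Let $k=\lceil4\,\mathbb E|\theta|/r_0\rceil$. By Lemma 4 and (3), a number of BIC rounds independent of $T$ yields $Y$ with
$$
\mathbb E\,\Delta(\theta,w(Y))\le r_0\min\{1/2,\varepsilon/k\}.
$$
Now simulate any algorithm with Bayesian regret $R$. At most $R/r_0$ of its rounds have expected regret above $r_0$. Replace each of these by $k$ rounds, playing its action in a uniformly random one and $w(Y)$ in the others. Every resulting round has expected regret at most $r_0$, and the added regret is at most $\varepsilon R$. Stopping after $T$ rounds can only reduce the regret. ∎

### B.5 Derivation of Examples 3.1 and 3.2

For $\mathcal A=\mathbb B(b,1)$, we have $w=b+x/|x|$ and $H=\Pi_x/|x|$. Moreover $\Delta(x,a)\ge|x|\,|a-w|^2/2$, with equality on the boundary. Up to sign, the directions of the chords $a-w$ are dense in the sphere. Thus $\Lambda\succeq0$ is feasible for $\mathcal A$ exactly when $\Lambda w=0$ and $\Lambda\preceq|x|I/2$. The largest such matrix is $|x|\Pi_w/2$, so
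$$
c_{\mathcal A}(x)=\operatorname{tr}\big[(\Pi_x\Pi_w\Pi_x)^{1/2}\big]=d-2+|\cos\angle(x,w)|.
$$

In Example 3.2, this tends to $(1+\beta^2)^{-1/2}$ uniformly on $\Omega$ as $\rho\to0$. The set $\mathcal A_\Omega$ is a short arc. Let $u\perp w$ and $\tau\perp x$ be unit vectors. Feasible matrices are multiples of $uu^\top$, and Lemma 1 gives
$$
c_{\mathcal A_\Omega}(x)=\frac{|\langle u,\tau\rangle|}{\sup_e|\langle u,e\rangle|},
$$
where $e$ ranges over the unit directions of chords from $w$ to the arc. These directions tend to $\pm\tau$, so $c_{\mathcal A_\Omega}\to1$ uniformly.

To verify Assumption 2.2, play greedily for two rounds. The first action is $(1,\beta)$. By symmetry, the posterior mean is then $e_1+s(1,\beta)$, where $s$ is strictly increasing in the observed reward. The second action thus has a nonatomic law on the circle, and is almost surely linearly independent of the first.

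## Appendix C. Proofs for Section 4

*Proof of Theorem 3.* Suppose that a BIC algorithm has $V_n\succeq\lambda I$ almost surely. The conditional law, given $\theta$, of its action in a uniformly random round is a persuasive scheme by (F1). Hence $\Gamma\ge\lambda/n$. This proves the lower bound, and Lemma 4 then gives $\Gamma>0$.

For the upper bound, fix $0<\gamma<\Gamma$ and $0<\varepsilon<\gamma/8$. Choose a persuasive scheme $\pi$ such that
$$
\int aa^\top\pi(da\mid y)\succeq\gamma I\tag{10}
$$
for almost every $y\in\Omega$. Let $A\sim\pi(\cdot\mid\theta)$ and $X(a)=\mathbb E[\theta\mid A=a]$. There is a Borel set $\mathcal C$ with $\mathbb P(A\in\mathcal C)=1$ on which $X(a)\in\Omega$ and $a\in\mathrm{BR}(X(a))$. After changing $\pi$ on a set of prior probability zero, both (10) and $\pi(\mathcal C\mid y)=1$ hold for every $y\in\mathbb R^d$.

We construct finitely many signal functions, each with a regular target point.

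*Step 1: reserve pools.* Partition $\mathcal C$ into finitely many cells of diameter at most $\varepsilon$, and apply Lemma 3 to one action in each cell. This gives regular points $x_1,\dots,x_k\in\Omega$ and piecewise constant probability vectors $\alpha(a)$ with
$$
\sum_i\alpha_i(a)\,w(x_i)w(x_i)^\top\succeq aa^\top-4\varepsilon I\qquad\text{for all }a\in\mathcal C.
$$
Choose $r>0$ so that each $\mathbb B(x_i,r)$ lies in $\Omega$ and all best responses on it are within $\varepsilon$ of $w(x_i)$. Choose $t>0$ with $t\sum_ig_{x_i,r}\le\varepsilon$. Finally, choose a compact $K\subset\Omega$ so large that
$$
\mathbb E[|\theta-x_i|;\,X(A)\notin K]<tr\qquad\text{for all }i.\tag{11}
$$

*Step 2: posterior means in $K$.* Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $K$ lies in $\Omega$. The functions $g_{x',\delta}$ with $\operatorname{dist}(x',K)\le\delta$ are uniformly bounded. Choose $s\in(0,1]$ so that $sg_{x',\delta}\le\varepsilon$ for all of them.

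Partition $\{a\in\mathcal C:X(a)\in K\}$ into finitely many cells on which $a$ varies by at most $\varepsilon$ and $X(a)$ varies by at most $s\delta/4$. For each cell $Q$ of positive probability, fix $a_Q\in Q$ and let $\bar x_Q=\mathbb E[\theta\mid A\in Q]$. Then $|\bar x_Q-X(a_Q)|\le s\delta/4$. Lemma 3 gives regular points $x_{Q,l}$ within $s\delta/4$ of $X(a_Q)$ and probability weights $\alpha_{Q,l}$ such that
$$
\sum_l\alpha_{Q,l}\,w(x_{Q,l})w(x_{Q,l})^\top\succeq aa^\top-4\varepsilon I\qquad\text{for all }a\in Q.
$$
We may take these weights to be positive. The point $x'_{Q,l}=x_{Q,l}+(x_{Q,l}-\bar x_Q)/s$ is within $3\delta/4$ of $K$. Define
$$
f_{Q,l}(y)=\alpha_{Q,l}\Big(\pi(Q\mid y)+s\,\mathbb P(A\in Q)\,g_{x'_{Q,l},\delta}(y)\Big).
$$
Its mean is exactly the regular target:
$$
m(f_{Q,l})=\frac{\bar x_Q+s\,x'_{Q,l}}{1+s}=x_{Q,l}.
$$

*Step 3: the remaining recommendations.* Let $\mathcal C_0$ consist of the actions with $X(a)\notin K$ together with the cells of probability zero. Define
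$$
f_i(y)=t\,g_{x_i,r}(y)+\int_{\mathcal C_0}\alpha_i(a)\,\pi(da\mid y),
$$
with target $x_i$. By (11), $|m(f_i)-x_i|<r$.

*Step 4: implementation.* Let $\mathcal F$ be the indexed family of functions from Steps 2 and 3, and let $x_f$ be the target of $f$. By construction and (10), for every $y$,
$$
\sum_{f\in\mathcal F}f(y)\le1+2\varepsilon,\qquad\sum_{f\in\mathcal F}f(y)\,w(x_f)w(x_f)^\top\succeq(\gamma-4\varepsilon)I.
$$
Apply Lemma 5 with $M=1+2\varepsilon$. For a sufficiently small $\sigma$ that does not depend on $\lambda$, the action recommended for each $f$ is within $\varepsilon$ of $w(x_f)$. Replacing $w(x_f)$ by this action reduces the second sum by at most $2\varepsilon(1+2\varepsilon)I\preceq4\varepsilon I$. A block of $n$ rounds therefore always has design matrix at least
$$
\Big(\frac{n(\gamma-8\varepsilon)}{1+2\varepsilon}-|\mathcal F|\Big)I.
$$
By Lemma 4, obtaining $Y$ takes a number of rounds independent of $\lambda$. Hence
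$$
\limsup_{\lambda\to\infty}\frac{N(\lambda)}{\lambda}\le\frac{1+2\varepsilon}{\gamma-8\varepsilon}.
$$
Let $\varepsilon\to0$ and $\gamma\uparrow\Gamma$. ∎

*Proof of Corollary 4.1.* For $0<\gamma\le1/d$, a scheme plays every arm with probability at least $\gamma$ exactly when it has the form $\pi_i=\gamma+(1-d\gamma)\pi_i'$ for a probability kernel $\pi'$. As $\pi'$ varies, the arrays $\big(\mathbb E[(\theta_i-\theta_j)\pi_i(\theta)]\big)_{i\ne j}$ form a convex set. This set is compact by weak-* compactness of the set of kernels. A persuasive scheme of this form exists exactly when the set meets the nonnegative orthant.

Write $D_i=\sum_{j\ne i}q_{ij}(\theta_i-\theta_j)$. By separation, the set meets the orthant exactly when
$$
\gamma\sum_i\mathbb E D_i+(1-d\gamma)\,\mathbb E\max_iD_i\ge0\qquad\text{for all }q\ge0.\tag{12}
$$
The best arm always has $D_i\ge0$. Since $\mathcal A_0$ spans, every arm is strictly best with positive probability. Thus $\mathbb E\max_iD_i>0$ for $q\ne0$, and (12) is equivalent to
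$$
\frac1\gamma\ge d+\max_{q\ne0}\frac{-\sum_i\mathbb ED_i}{\mathbb E\max_iD_i}.
$$
The maximum is attained by homogeneity and continuity. It is nonnegative because a symmetric $q$ has numerator zero. The right side is therefore $1/\Gamma$, and Theorem 3 applies. ∎
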